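\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\begin{document}

\title{Balancing Random Access in Linear Codes\\ by Nonuniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
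A linear code is called recovery balanced when all of its coordinates take the same expected number of uniform samples to recover. We ask to what extent balance can be restored by changing the sampling distribution. We prove that every projective code of dimension $k\ge1$, and more generally every simple matroid of rank $k$, has exactly one sampling distribution under which no coordinate needs more than $k$ samples in expectation. The constant $k$ is optimal, and every coordinate of positive probability attains it. As a consequence, for each $k$ and $q$ there are only finitely many $q$-ary recovery balanced codes of dimension $k$, up to equivalence and replication. We also show that, for every $L\ge k$, one can select $L$ columns of a generator matrix, with repetition allowed, from which every original coordinate is recovered with at most $kL/(L-k+1)$ uniform samples in expectation. This bound is best possible when $k$ divides $L+1$.
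\end{abstract}

\section{Introduction}
In DNA-based storage, a reader does not choose which encoded symbols to see. The symbols arrive as independent random samples, and reading continues until the requested data is a linear combination of them. The expected number of samples was proposed as a measure of cost in~\cite{cover}. Its random access version, in which one symbol is requested, costs $k$ samples when $k$ symbols are stored without coding.

Gruica, Bar-Lev, Ravagnani, and Yaakobi~\cite{gruica} showed that, under uniform sampling, the cost averaged over the coordinates of any $[n,k]_q$ code is also $k$. They called a code \emph{recovery balanced} if each coordinate costs exactly $k$, and verified this for MDS codes and for codes with a transitive automorphism group. Bar-Lev, L\'opez, Matthews, and Salizzoni~\cite{source} carried the notion over to matroids. They proved that the dual of a recovery balanced code is recovery balanced, and that the property fails for almost all sparse paving matroids.

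A designer can change the sampling distribution by repeating columns. This freedom has mostly been used to break balance, so that the information symbols cost less than $k$ at the expense of other coordinates~\cite{gruica,geometry,first,fountain}; see also~\cite{caokiah}. For matroids with a transitive automorphism group, Kova\v{c}evi\'c~\cite{kovacevic} used concavity to show that uniform sampling makes the rank of the sample stochastically largest.

In this paper, we use the same freedom to restore balance, with no symmetry assumption. We prove that every simple matroid of rank $k\ge1$, and thus every projective code of dimension $k$, has a unique distribution under which all coordinates cost at most $k$. It may assign probability zero to some coordinates, and all remaining coordinates cost exactly $k$. The proof shows that the vector of recovery expectations is the gradient of a concave function.

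We then apply uniqueness to the original uniform model. Over a fixed field and in a fixed positive dimension, every recovery balanced code is, up to equivalence, a replication of a code from a finite list. This resembles Bonisoli's theorem that constant-weight linear codes without zero coordinates are replicated simplex codes~\cite{bonisoli}, although here the column multiplicities need not be equal. Finally, we show that $\lceil(1+1/\varepsilon)k\rceil$ suitably chosen columns, with repetition allowed, recover every original coordinate at cost at most $(1+\varepsilon)k$, whatever the original length and field.

Our model for these results is the Kiefer--Wolfowitz theorem of optimal design~\cite{kw}. It states that for vectors $g_i$ spanning $\R^k$, the minimum over distributions $w$ of $\max_i g_i^{\top}(\sum_j w_jg_jg_j^{\top})^{-1}g_i$ is $k$. In that setting the optimal weights need not be unique. We borrow three tools: the concavity of the expected rank, due to Dughmi, Roughgarden, and Yan~\cite{dry}, the potential of Hart and Mas-Colell~\cite{hmc}, and a reliability inequality of Birnbaum, Esary, and Marshall~\cite{bem}. We include proofs of the forms that we need.

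Section~\ref{sec:def} sets up the model and states the question. Section~\ref{sec:grad} writes the recovery expectations as a gradient, and Section~\ref{sec:main} proves existence and uniqueness. The finiteness theorem appears in Section~\ref{sec:finite}, and Section~\ref{sec:length} treats codes of prescribed length.

\section{Notation and Definitions}\label{sec:def}

Let $[n]=\{1,\ldots,n\}$. For $w\in\R_{\ge0}^n$ and $A\subseteq[n]$, put $w(A)=\sum_{i\in A}w_i$, $|w|=w([n])$, and $\supp w=\{i:w_i>0\}$. We write $\Delta$ for the set of probability distributions on $[n]$, $\bar u$ for the uniform one, and $\delta_i$ for the $i$-th unit vector. In dot products, $0\cdot\infty=0$. For real $x>0$, let
\[
 H_x=\int_0^1\frac{1-p^x}{1-p}\,dp,
\]
which is the usual harmonic number when $x$ is an integer.

\subsection{Matroids and Sampling Distributions}

In all that follows, $M=([n],r)$ is a matroid without loops, of rank $k\ge1$, with closure operator $\cl$; see~\cite{oxley} for background. It is \emph{simple} if every two elements are independent. A set is a \emph{flat} if it equals its closure. The main example is the matroid of an $[n,k]_q$ code whose generator matrix has nonzero columns $g_1,\ldots,g_n$. There, $i\in\cl(S)$ means that $g_i$ lies in the span of $\{g_j:j\in S\}$. This matroid is simple exactly when the code is \emph{projective}, that is, when no two columns are proportional.

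Given $w\in\Delta$, draw elements of $[n]$ independently according to $w$. Let $T_i(w)$ be the expected number of draws until $i$ lies in the closure of the drawn set, and let $T(w)=(T_i(w))_{i\in[n]}$. Note that $T_i(w)=\infty$ if $i\notin\cl(\supp w)$.

\begin{definition}[\cite{gruica,source}]
The matroid $M$, or a code with matroid $M$, is \emph{recovery balanced} if $T_1(\bar u)=\cdots=T_n(\bar u)$.
\end{definition}

A code of positive dimension with a zero column is never recovery balanced, because that coordinate costs nothing. So excluding loops loses no examples.

We will see in Lemma~\ref{lem:sum} that $\max_iT_i(w)\ge k$ for all $w\in\Delta$. This motivates the following definition and question.

\begin{definition}
A distribution $w\in\Delta$ is \emph{balancing} for $M$ if $T_i(w)\le k$ for every $i\in[n]$.
\end{definition}

\begin{question}\label{q:main}
Which matroids have a balancing distribution, and how many can they have?
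\end{question}

The condition also applies to elements that are never sampled. For instance, sampling a basis uniformly gives cost $k$ on the basis, but cost $kH_k$ on an element whose recovery needs the whole basis.

\subsection{Repeated Columns}

For a nonzero $m\in\Z_{\ge0}^n$, storing $m_i$ copies of $g_i$ gives a code of length $|m|$. Sampling it uniformly amounts to sampling $[n]$ according to $m/|m|$.

Conversely, the columns of a generator matrix with no zero column define a spanning set of points of $\mathrm{PG}(k-1,q)$, each with a positive multiplicity. These data determine the code up to \emph{equivalence}, meaning permutation and nonzero scaling of coordinates. A \emph{replication} of the code multiplies all multiplicities by the same positive integer. The code is \emph{primitive} if its multiplicities have greatest common divisor~$1$.

\section{The expectation as a gradient}\label{sec:grad}

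Let $\xi_1,\ldots,\xi_n$ be independent exponential random variables of mean $1$. For $w\in\R_{\ge0}^n$, define $S_w=\{i:\xi_i\le w_i\}$ and
\[
 R(w)=\E[r(S_w)],\qquad f_i(w)=\Pr[i\notin\cl(S_w)].
\]
Both are polynomials in $e^{-w_1},\ldots,e^{-w_n}$. We write $f=(f_1,\ldots,f_n)$.

\begin{lemma}\label{lem:poisson}
For every $w\in\Delta$ and $i\in[n]$,
\begin{equation}\label{eq:T}
 T_i(w)=\int_0^\infty f_i(tw)\,dt.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Make the draws at the arrival times of an independent Poisson process of rate $1$. The set drawn by time $t$ is distributed as $S_{tw}$. If $p_s$ is the probability that $s$ draws fail to recover $i$, then $f_i(tw)=\sum_{s\ge0}p_se^{-t}t^s/s!$. The integral of this function is $\sum_{s\ge0}p_s=T_i(w)$.
\end{IEEEproof}

We use \eqref{eq:T} to define $T_i$ on all of $\R_{\ge0}^n$. Then $T_i$ is nonincreasing in each variable, and $T_i(\lambda w)=T_i(w)/\lambda$ for $\lambda>0$.

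The concavity in the next lemma is from~\cite[Claims 4.5 and 4.6]{dry}. We repeat the argument because we need strictness.

\begin{lemma}\label{lem:concave}
We have $\nabla R=f$, and for all $u,w\in\R_{\ge0}^n$,
\begin{equation}\label{eq:tangent}
 R(u)-R(w)\le(u-w)\cdot f(w).
\end{equation}
If $M$ is simple and $u\ne w$, the inequality is strict.
\end{lemma}
\begin{IEEEproof}
Write $S+i$ for $S\cup\{i\}$. For any set function $\varphi$, conditioning on whether $i\in S_w$ gives
\begin{align*}
 \partial_i\,\E[\varphi(S_w)]
 &=e^{-w_i}\,\E[\varphi(S_w+i)-\varphi(S_w\setminus\{i\})]\\
 &=\E[\varphi(S_w+i)-\varphi(S_w)].
\end{align*}
Taking $\varphi=r$ shows that $\partial_iR=f_i$. A second application, valid also for $j=i$, shows that $\partial_i\partial_jR(w)$ is the expectation, for $S=S_w$, of
\[
 r(S+i+j)-r(S+i)-r(S+j)+r(S).
\]
This expression is $-1$ if $i,j\notin\cl(S)$ and $\cl(S+i)=\cl(S+j)$, and it is $0$ otherwise. Let $\mathcal K(S)$ be the partition of $[n]\setminus\cl(S)$ according to the value of $\cl(S+i)$. Then, for $z\in\R^n$,
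\[
 z^{\top}\nabla^2R(w)\,z
 =-\E\sum_{K\in\mathcal K(S_w)}\Bigl(\sum_{i\in K}z_i\Bigr)^2\le0,
\]
which proves \eqref{eq:tangent}. If $M$ is simple, then $\mathcal K(\varnothing)$ consists of all singletons. The event $S_w=\varnothing$ then bounds the quadratic form above by $-e^{-|w|}\sum_iz_i^2$, so $R$ is strictly concave.
\end{IEEEproof}

Let $\W$ be the set of $w\in\R_{\ge0}^n$ with $r(\supp w)=k$. The following is the weighted form of~\cite[Theorem~1]{gruica}.

\begin{lemma}\label{lem:sum}
For every $w\in\R_{\ge0}^n$,
\begin{equation}\label{eq:sum}
 w\cdot T(w)=r(\supp w).
\end{equation}
Hence $\max_iT_i(w)\ge k$ for all $w\in\Delta$. If $w$ is balancing, then $w\in\W$ and $T_i(w)=k$ for all $i\in\supp w$.
\end{lemma}
\begin{IEEEproof}
Integrating $\frac{d}{dt}R(tw)=w\cdot f(tw)$ over $(0,\infty)$ gives \eqref{eq:sum}. Let $w\in\Delta$. If $w\notin\W$, then some $T_i(w)$ is infinite. If $w\in\W$, then \eqref{eq:sum} says that the $w$-average of the $T_i(w)$ is $k$. Both remaining claims follow.
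\end{IEEEproof}

In particular, a distribution that makes all the $T_i$ equal is balancing, and $M$ is recovery balanced if and only if $\bar u$ is balancing.

Since $f=\nabla R$, formula \eqref{eq:T} suggests that $T$ is the gradient of $\int R(tw)\,dt/t$. This integral diverges, so we subtract a term that does not depend on $w$.

\begin{definition}
The \emph{recovery potential} of $M$ is
\[
 \Phi(w)=\int_0^\infty\bigl(R(tw)-k(1-e^{-t})\bigr)\frac{dt}{t}.
\]
\end{definition}

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] $\Phi$ is finite on $\W$, equals $-\infty$ elsewhere, and is upper semicontinuous on $\Delta$.
\item[(b)] For $w\in\W$ and $u\in\R_{\ge0}^n$, the right derivative of $s\mapsto\Phi(w+s(u-w))$ at $0$ is $(u-w)\cdot T(w)$.
\item[(c)] $\Phi(\lambda w)=\Phi(w)+k\ln\lambda$ for $w\in\W$ and $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $0\le R(tw)\le\min\{t|w|,k\}$, so the integrand is bounded near $0$. For $w\in\W$, choose a basis $B\subseteq\supp w$ and put $\eta(t)=\sum_{j\in B}e^{-tw_j}$. Then $k-R(tw)\le\eta(t)$ and $f_i(tw)\le\eta(t)$, so $\Phi(w)$ and $T(w)$ are finite. For $w\notin\W$ we have $R(tw)\le k-1$, so $\Phi(w)=-\infty$. On $\Delta$, the integrand is continuous in $w$ and is bounded above by the integrable function $(\min\{t,k\}-k(1-e^{-t}))/t$. Fatou's lemma gives upper semicontinuity.

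(b) For $0\le s\le1/2$, the vector $v=w+s(u-w)$ is at least $w/2$ in each coordinate. The $s$-derivative of the integrand is $(u-w)\cdot f(tv)$, of absolute value at most $\|u-w\|_1\,\eta(t/2)$. We may therefore differentiate under the integral and apply \eqref{eq:T}.

(c) Rescaling $t$ shows that $\Phi(\lambda w)-\Phi(w)$ equals the Frullani integral $k\int_0^\infty(e^{-t/\lambda}-e^{-t})\,dt/t=k\ln\lambda$.
\end{IEEEproof}

\section{The reciprocity inequality and the answer to Question~\ref{q:main}}\label{sec:main}

For distributions $u$ and $w$, the number $u\cdot T(w)$ is the expected cost when the request is drawn from $u$ and the samples are drawn from $w$. It can be smaller than $k$, but then exchanging the two roles must give a cost larger than $k$.

\begin{theorem}\label{thm:recip}
For all $u,w\in\W$,
\begin{equation}\label{eq:key}
 u\cdot T(w)\ge k\exp\Bigl(\frac{\Phi(u)-\Phi(w)}{k}\Bigr),
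\end{equation}
and consequently
\begin{equation}\label{eq:recip}
 \bigl(u\cdot T(w)\bigr)\bigl(w\cdot T(u)\bigr)\ge k^2.
\end{equation}
If $M$ is simple and $u,w$ are not proportional, both inequalities are strict.
\end{theorem}
\begin{IEEEproof}
Let $\lambda>0$. Apply \eqref{eq:tangent} to $t\lambda u$ and $tw$, divide by $t$, and integrate. By \eqref{eq:sum} and Lemma~\ref{lem:phi}(c),
\[
 \Phi(u)+k\ln\lambda-\Phi(w)\le\lambda\,u\cdot T(w)-k.
\]
This is strict if $M$ is simple and $\lambda u\ne w$. The choice $\lambda=k/(u\cdot T(w))$ gives \eqref{eq:key}. Multiplying \eqref{eq:key} by the same inequality with $u$ and $w$ exchanged gives \eqref{eq:recip}.
\end{IEEEproof}

This is enough to answer Question~\ref{q:main}.

\begin{theorem}\label{thm:main}
Let $M$ be a loopless matroid of rank $k\ge1$. Then $\Phi$ attains its maximum on $\Delta$, and every maximizer is balancing. In particular,
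\[
 \min_{w\in\Delta}\ \max_{i\in[n]}\ T_i(w)=k.
\]
If $M$ is simple, it has exactly one balancing distribution $w^*$, and $w^*\cdot T(w)>k$ for every other $w\in\Delta$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:phi}(a) and compactness, a maximizer $w^*$ exists, and it lies in $\W$ because $\Phi(\bar u)$ is finite. Moving from $w^*$ toward $\delta_i$ cannot increase $\Phi$. Lemma~\ref{lem:phi}(b) and \eqref{eq:sum} therefore give
\[
 0\ge(\delta_i-w^*)\cdot T(w^*)=T_i(w^*)-k.
\]
Thus $w^*$ is balancing, and the minimax identity follows from Lemma~\ref{lem:sum}.

Now let $M$ be simple and $w\in\Delta\setminus\{w^*\}$. If $w\notin\W$, some element of $\supp w^*$ lies outside $\cl(\supp w)$, and $w^*\cdot T(w)=\infty$. If $w\in\W$, then $w\cdot T(w^*)\le k$, and the strict form of \eqref{eq:recip} gives $w^*\cdot T(w)>k$. In neither case is $w$ balancing.
\end{IEEEproof}

Recovery balance itself now has an extremal description.

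\begin{corollary}\label{cor:equiv}
For a loopless matroid $M$ of rank $k\ge1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $M$ is recovery balanced;
\item[(b)] uniform sampling minimizes $\max_iT_i$ over $\Delta$;
\item[(c)] uniform sampling minimizes $\sum_iT_i$ over $\Delta$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} shows that (a) and (b) are equivalent. Assume (a). For $w\in\Delta\cap\W$ we have $w\cdot T(\bar u)=k$, so \eqref{eq:recip} gives $\bar u\cdot T(w)\ge k=\bar u\cdot T(\bar u)$. For $w\notin\W$ the sum is infinite. This proves (c).

Assume (c). Each $f_i(w)$ is a linear combination of terms $e^{-w(A)}$ with $i\in A$, so $T$ is a smooth rational function on the positive orthant. Differentiating $w\cdot T(w)=k$ gives $\sum_iw_i\,\partial_jT_i=-T_j$. Hence the gradient of $w\mapsto\bar u\cdot T(w)$ at $\bar u$ is $-T(\bar u)$. At an interior minimum on $\Delta$ all entries of the gradient agree, which is (a).
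\end{IEEEproof}

We finish the section with an iteration that converges to $w^*$. It rests on a bound in the direction opposite to \eqref{eq:key}.

\begin{lemma}\label{lem:greedy}
If $u,v\in\W$ have the same support, then
\[
 \Phi(v)-\Phi(u)\ge\sum_{i\in\supp u}u_iT_i(u)\ln\frac{v_i}{u_i}.
\]
\end{lemma}
\begin{IEEEproof}
Order the support by the times $\xi_i/u_i$, which are almost surely distinct. Let $B$ be the basis formed by the elements that are not in the closure of earlier ones. Conditioning on $\xi_i/u_i=t$ gives
\begin{align*}
 \Pr[i\in B]&=\int_0^\infty u_ie^{-tu_i}\Pr[i\notin\cl(S_{tu}\setminus\{i\})]\,dt\\
 &=u_iT_i(u).
\end{align*}
For every $t$ we have $r(S_{tu})=|B\cap S_{tu}|$ and $r(S_{tv})\ge|B\cap S_{tv}|$. Therefore
\[
 R(tv)-R(tu)\ge\sum_i\E\bigl[\one_{i\in B}(\one_{\xi_i\le tv_i}-\one_{\xi_i\le tu_i})\bigr].
\]
For each $i\in\supp u$, the difference of indicators has constant sign, and its integral against $dt/t$ is $\ln(v_i/u_i)$. Integrating proves the lemma.
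\end{IEEEproof}

The update below is the analogue of the multiplicative algorithm for optimal designs~\cite{stt}, and the telescoping argument goes back to Arimoto~\cite{arimoto}.

\begin{proposition}\label{prop:iter}
Let $M$ be simple. Set $w^{(0)}=\bar u$ and $w_i^{(j+1)}=w_i^{(j)}T_i(w^{(j)})/k$. Then $w^{(j)}\to w^*$, and
\[
 \Phi(w^*)-\Phi(w^{(j)})\le\frac{k\ln n}{j+1}.
\]
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:sum}, all iterates are distributions of full support. Let $w,w'$ be consecutive iterates, and let $D$ denote relative entropy in nats. Lemma~\ref{lem:greedy} gives $\Phi(w')-\Phi(w)\ge kD(w'\|w)\ge0$.

Put $v_i=kw_i^*/T_i(w)$. Then $v\cdot T(w)=k$, so $\Phi(v)\le\Phi(w)$ by \eqref{eq:key}. Apply Lemma~\ref{lem:greedy} to $w^*$ and $v$, using $w_i^*T_i(w^*)=kw_i^*$. This gives
\begin{align*}
 \Phi(w^*)-\Phi(w)&\le k\sum_iw_i^*\ln\frac{T_i(w)}{k}\\
 &=k\bigl(D(w^*\|w)-D(w^*\|w')\bigr).
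\end{align*}
Over the first $j+1$ iterates, the left sides are nonincreasing and the right sides sum to at most $kD(w^*\|\bar u)\le k\ln n$. This proves the bound. By upper semicontinuity, every limit point of the iterates maximizes $\Phi$, and so equals $w^*$.
\end{IEEEproof}

\section{Recovery balanced codes of a given dimension}\label{sec:finite}

We return to uniform sampling. For $k\ge2$ there are infinitely many inequivalent primitive codes of dimension $k$ over $\F_q$. Only finitely many of them are recovery balanced.

\begin{theorem}\label{thm:finite}
Fix $k\ge1$ and a prime power $q$. Up to equivalence, there are at most $2^{(q^k-1)/(q-1)}$ primitive recovery balanced codes of dimension $k$ over $\F_q$. Every recovery balanced code of dimension $k$ over $\F_q$ is equivalent to a replication of one of them. Every recovery balanced $[n,n-k]_q$ code is equivalent to the dual of such a replication.
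\end{theorem}
\begin{IEEEproof}
Consider a recovery balanced code of dimension $k$. It has no zero column. Let $P\subseteq\mathrm{PG}(k-1,q)$ be its set of points and $m$ its vector of multiplicities. The matroid on $P$ is simple, and a column representing $i\in P$ costs $T_i(m/|m|)$. Thus $m/|m|$ is balancing, and by Theorem~\ref{thm:main} it is determined by $P$.

Dividing $m$ by the greatest common divisor of its entries leaves $m/|m|$ unchanged. The code is therefore a replication of a primitive recovery balanced code that is determined by $P$. There are at most $2^{(q^k-1)/(q-1)}$ choices of $P$. The last claim follows because duality preserves recovery balance~\cite[Theorem~2]{source}.
\end{IEEEproof}

The proof shows that a spanning set $P$ is the point set of a recovery balanced code if and only if its balancing distribution is rational and has full support. We give one example in which both conditions hold, and one in which each fails.

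For $w\in\Delta\cap\W$ and a proper flat $X$, let $h(X)$ be the expected number of $s\ge0$ for which the first $s$ draws have closure $X$. These draws all lie in $X$ with probability $w(X)^s$, so, summing over flats,
\begin{equation}\label{eq:flats}
 \sum_{Y\subseteq X}h(Y)=\frac1{1-w(X)},\qquad T_i(w)=\sum_{X\not\ni i}h(X).
\end{equation}

\begin{example}[Unequal multiplicities]
Over $\F_5$, take five copies each of $(1,1,0)$, $(1,2,0)$, $(1,3,0)$, and six copies each of $(0,0,1)$, $(1,0,1)$, $(0,1,1)$. The first three points form the only collinear triple. By \eqref{eq:flats}, $h(\varnothing)=1$, and $252\,h$ equals $45$ on a point of the first kind and $56$ on a point of the second kind. It equals $25$ on a line joining the two kinds and $32$ on a line joining two points of the second kind. A point of the first kind therefore costs
\[
 1+\frac{2\cdot45+3\cdot56+6\cdot25+3\cdot32}{252}=3.
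\]
By symmetry of the matroid and \eqref{eq:sum}, the other points also cost $3$. We obtain a primitive recovery balanced $[33,3]_5$ code.
\end{example}

\begin{example}[Irrational weights]
Over $\F_2$, give $c=(1,0,0)$ relative weight $y$, and give $(0,1,0)$, $(1,1,0)$, $(0,0,1)$, $(1,0,1)$ relative weight $1$. Formula \eqref{eq:flats} yields
\[
 T_c=1+\frac8{2+y}-\frac4{3+y},
\]
which equals $3$ at $y=(\sqrt{17}-3)/2$. By symmetry and \eqref{eq:sum}, this choice is balancing. By uniqueness, no positive integer multiplicities make these five columns a recovery balanced code.
\end{example}

\begin{example}[A zero weight, and duality]
Let $M$ consist of the nine points on two lines of $\mathrm{PG}(2,4)$ that meet at $c$. The points other than $c$ form two groups of four. Sample these eight points uniformly. Each of them costs $3$, by symmetry and \eqref{eq:sum}. The point $c$ is recovered once two distinct points of one group have been drawn, so
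\[
 T_c=1+\frac87+\frac47\cdot\frac86=\frac{61}{21}<3.
\]
This is therefore the balancing distribution, and no distribution makes all nine costs equal.

The dual matroid $M^*$ has rank $6$. It is simple, since its circuits, the complements of the lines of $M$, have sizes $4$ and $7$. By uniqueness and symmetry, its balancing distribution is constant on the eight points, and the constant is positive because the support spans. A subset $S$ of the eight points spans $c$ in $M^*$ exactly when the rest of the eight do not span $c$ in $M$~\cite[Lemma~1]{source}, that is, when $S$ contains at least three points of each group. If $c$ had weight zero, recovering it would take at least six draws, and sometimes more, so its cost would exceed $6$. Hence the balancing distribution of $M^*$ has full support and makes all nine costs equal.

Thus, unlike recovery balance, the existence of a distribution that equalizes all costs is not preserved under duality.
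\end{example}

\begin{remark}
The list in Theorem~\ref{thm:finite} has at least $q^{2k^3/27-O(k^2)}$ members as $k\to\infty$, by a count modeled on Higman's count of $p$-groups~\cite{higman}. Let $a=\lceil2k/3\rceil$ and $b=k-1-a$. Let $Q$ be a $b$-tuple of linearly independent combinations of the monomials $z_iz_j$ with $1\le i<j\le a$. The points $(1,z,Q(z))$, for $z\in\F_q^a$, are distinct and span $\F_q^k$. Each translation of $z$ is induced by an invertible linear map, so these points define a primitive recovery balanced code. There are at least $q^{b(\binom a2-1)}$ such point sets, and at most $q^{k^2}$ of them lie in one equivalence class. We do not know the true order of growth of the list.
\end{remark}

\section{Codes of prescribed length}\label{sec:length}

The balancing distribution may be irrational, and its support may be exponentially large in $k$, as for the simplex code. We now ask how well it can be imitated by uniform sampling from only $L$ columns.

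For $m\in\Z_{\ge0}^n$, define
\[
 \Psi(m)=\int_0^\infty\frac{R(tm)}{e^t-1}\,dt,
\]
which is finite because $R(tm)\le t|m|$. This is the Hart--Mas-Colell potential~\cite{hmc} of the rank function on the $|m|$ stored copies.

\begin{lemma}\label{lem:psi}
For $m\in\Z_{\ge0}^n$ and $i\in[n]$,
\[
 \Psi(m+\delta_i)-\Psi(m)=\int_0^\infty e^{-t}f_i(tm)\,dt=T_i(m+\delta_i).
\]
\end{lemma}
\begin{IEEEproof}
Since $f_i(w)=e^{-w_i}\Pr[i\notin\cl(S_w\setminus\{i\})]$, we have $f_i(w+t\delta_i)=e^{-t}f_i(w)$. This gives the second equality. Together with $\partial_iR=f_i$, it also gives $R(w+t\delta_i)-R(w)=(1-e^{-t})f_i(w)$. Taking $w=tm$ proves the first equality.
\end{IEEEproof}

Differences of $\Psi$ thus measure the cost of $i$ after an extra copy of $i$ has been stored. To remove that copy we use the following inequality.

\begin{lemma}[\cite{bem}]\label{lem:bem}
Let $\pi(p)$ be the probability of an increasing event in finitely many independent bits, each equal to $1$ with probability $p\in(0,1)$. Then $\pi(p^\theta)\ge\pi(p)^\theta$ for $0<\theta\le1$. In particular, if $\alpha>0$ and $\pi(p)\ge p^\alpha$, then $\pi(p')\ge(p')^\alpha$ for all $p'\in[p,1)$.
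\end{lemma}
\begin{IEEEproof}
We use induction on the number of bits, the case of no bits being trivial. Let $\pi_0\le\pi_1$ be the probabilities of the event, at parameter $p$, given the two values of the last bit. Then
\begin{align*}
 \pi(p^\theta)&\ge p^\theta\pi_1^\theta+(1-p^\theta)\pi_0^\theta
 =\pi_0^\theta+(p\pi_1)^\theta-(p\pi_0)^\theta\\
 &\ge(\pi_0+p\pi_1-p\pi_0)^\theta=\pi(p)^\theta.
\end{align*}
The second inequality holds because $y\mapsto y^\theta$ is concave and $p\pi_0\le\pi_0$. For the last claim, write $p'=p^\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:remove}
Let $m\in\Z_{\ge0}^n$, $i\in[n]$, and $x>0$. If $T_i(m+\delta_i)\le x/(1+x)$, then $T_i(m)\le\min\{x,H_x\}$.
\end{lemma}
\begin{IEEEproof}
Put $g(t)=f_i(tm)$, and let $\gamma(t)$ be either $e^{-t/x}$ or $1-(1-e^{-t})^x$. The integral of $\gamma$ over $(0,\infty)$ is $x$ or $H_x$, respectively. In both cases $\int_0^\infty e^{-t}\gamma(t)\,dt=x/(1+x)$, so Lemma~\ref{lem:psi} and the hypothesis give
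\begin{equation}\label{eq:laplace}
 \int_0^\infty e^{-t}\bigl(g(t)-\gamma(t)\bigr)\,dt\le0.
\end{equation}

The value $g(t)$ is the probability that $i$ is not recovered when each of the $|m|$ copies is missing independently with probability $e^{-t}$. Failure is an increasing event in the missing copies. Lemma~\ref{lem:bem} with $p=e^{-t}$ and $\alpha=1/x$ shows that the set of $t>0$ with $g(t)\ge e^{-t/x}$ is closed downward. Success is an increasing event in the present copies. Lemma~\ref{lem:bem} with $p=1-e^{-t}$ and $\alpha=x$ shows that the set of $t>0$ with $g(t)\le1-(1-e^{-t})^x$ is closed upward. For either $\gamma$, there is therefore a $t_0\in[0,\infty]$ such that $g\ge\gamma$ on $(0,t_0)$ and $g\le\gamma$ on $(t_0,\infty)$.

If $t_0=\infty$, then \eqref{eq:laplace} forces $g=\gamma$. Otherwise $g-\gamma\le e^{t_0-t}(g-\gamma)$ for all $t>0$, and we integrate and apply \eqref{eq:laplace}. In both cases $T_i(m)=\int_0^\infty g\le\int_0^\infty\gamma$.
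\end{IEEEproof}

The main result of this section follows from an exchange argument of the kind used for exact optimal designs; see, e.g.,~\cite{madan}.

\begin{theorem}\label{thm:length}
Let $M$ be a loopless matroid of rank $k\ge1$, let $L\ge k$ be an integer, and put $x=k/(L-k+1)$. There is an $m\in\Z_{\ge0}^n$ with $|m|=L$ such that, for every $i\in[n]$,
\begin{equation}\label{eq:upper}
 T_i(m/L)\le L\min\{x,H_x\}\le\frac{kL}{L-k+1},
\end{equation}
and, for every $i\in\supp m$,
\begin{equation}\label{eq:lower}
 T_i(m/L)\ge\frac{kL}{L+k}.
\end{equation}
If $x$ or $1/x$ is an integer, then over every finite field there is a code of dimension $k$ for which the bound $L\min\{x,H_x\}$ cannot be lowered.
\end{theorem}
\begin{IEEEproof}
Let $m$ maximize $\Psi$ among the nonnegative integer vectors of sum $L$. Fix $i\in[n]$ and put $m'=m+\delta_i$. For every $j\in\supp m'$, the vector $m'-\delta_j$ has sum $L$, so Lemma~\ref{lem:psi} gives
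\begin{align*}
 T_j(m')&=\Psi(m')-\Psi(m'-\delta_j)\\
 &\ge\Psi(m')-\Psi(m)=T_i(m').
\end{align*}
Multiplying by $m'_j$ and summing, we obtain from \eqref{eq:sum} that
\[
 T_i(m')\le\frac{k}{L+1}=\frac{x}{1+x}.
\]
Since $T_i(m/L)=LT_i(m)$, Lemma~\ref{lem:remove} proves \eqref{eq:upper}.

In particular $m\in\W$, and \eqref{eq:sum} provides a $j$ with $T_j(m)\ge k/L$. Then $T_j(m+\delta_j)\ge k/(L+k)$. Indeed, a smaller value would equal $y/(1+y)$ for some $0<y<k/L$, and Lemma~\ref{lem:remove} would give $T_j(m)\le y$. For $i\in\supp m$, maximality of $m$ and monotonicity of $T_j$ now yield
\begin{align*}
 T_i(m)&=\Psi(m)-\Psi(m-\delta_i)\\
 &\ge\Psi(m-\delta_i+\delta_j)-\Psi(m-\delta_i)\\
 &=T_j(m-\delta_i+\delta_j)\ge T_j(m+\delta_j)\ge\frac{k}{L+k}.
\end{align*}
This proves \eqref{eq:lower}.

Suppose that $a=1/x$ is an integer, so that $L+1=(a+1)k$. Take the $k\times k$ identity matrix. Any selection of $L$ columns uses some column at most $a$ times, and that coordinate costs at least $L/a=Lx$.

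Suppose instead that $x$ is an integer. Take the direct sum of $L-k+1$ single parity-check codes with parameters $[x+1,x]$. It has dimension $k$ and length $L+1$, so any selection of $L$ columns takes at most $x$ from some summand, counted with multiplicity. If these do not span that summand, some cost is infinite. Otherwise they are $x$ distinct columns, each taken once. The remaining coordinate of the summand needs all of them and costs $LH_x$.
\end{IEEEproof}

Substituting $L\ge(1+1/\varepsilon)k$ into \eqref{eq:upper} and \eqref{eq:lower} gives a statement that involves neither the field nor the original length.

\begin{corollary}
Let $\varepsilon>0$, and let $G$ be a generator matrix of rank $k\ge1$ with no zero column. One can select $\lceil(1+1/\varepsilon)k\rceil$ columns of $G$, with repetition allowed, so that under uniform sampling from the selection, every column of $G$ costs at most $(1+\varepsilon)k$ and every selected column costs at least $(1-\varepsilon)k$.
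\end{corollary}

\begin{remark}
For simple $M$, the distributions $m/L$ of Theorem~\ref{thm:length} converge to $w^*$ as $L\to\infty$, because by \eqref{eq:T}, \eqref{eq:upper}, and Fatou's lemma every limit point is balancing. When neither $x$ nor $1/x$ is an integer, we leave open the best bound in \eqref{eq:upper} that holds for all matroids of rank $k$.
\end{remark}

\section*{AI Disclosure}
The results and text of this paper were produced by Claude, an AI system.

\end{document}
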